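\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,fullpage}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{problem}[thm]{Problem}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fo}{f_{\mathrm{opt}}}
\newcommand{\xo}{x_{\mathrm{opt}}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{Instance-Optimal Private Minimization of\\ Piecewise Affine Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Topcu and Pappas studied the minimization of a maximum of $m$ affine functions with private offsets. They bounded the suboptimality of a private subgradient method by $RG/\sqrt{k}+O(kb_{\max}\log(em)/\epsilon)$. We replace $RG/\sqrt{k}$ by the side of the largest $k$-dimensional cube that $k$ of the affine functions can fill over the feasible set. This quantity is never larger, and it can be smaller by an unbounded factor. Our mechanism solves polynomially many linear programs and loses only logarithmic factors in the privacy term. For every symmetric set of slopes and every feasible polytope, it is within a factor $O(\log^5(em))$ of the best private mechanism, under both pure and approximate privacy. For pure privacy we also find the optimal suboptimality up to universal constants, both for each such problem and in the worst case.
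\end{abstract}

\section{Introduction}

Operators of power grids and other shared systems often make public decisions by solving optimization problems built from customer data. A common objective is the largest of several affine costs, such as a peak load or a worst fitting error. The slopes of these costs describe the system and are known, whereas the offsets describe the customers. Differential privacy~\cite{DMNS} limits what the decision reveals about the offsets, and one would like to know how much optimality this costs for the system at hand.

Han, Topcu and Pappas~\cite{HTP} posed this problem for $m$ affine functions on $\R^d$ whose offsets may each change by $b_{\max}$. Write $\beta=b_{\max}/\epsilon$, let $R$ be the diameter of the feasible set, and let $G$ be the largest norm of a slope. With the best step sizes, their main theorem~\cite[Theorem~24]{HTP} bounds the expected suboptimality of the best of $k$ private subgradient iterates by
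\begin{equation}\label{eq:htp}
\frac{RG}{\sqrt{k}}+2\beta k(1+\log m).
\end{equation}

Several other guarantees are known. The exponential mechanism achieves $O(\beta d)$ on convex objectives~\cite{BST}. Publishing all the offsets achieves $O(\beta m)$~\cite{SU}, or $O(\beta\sqrt{m\log(1/\delta)})$ under $(\epsilon,\delta)$-privacy~\cite{GKM}. Also under $(\epsilon,\delta)$-privacy, Hsu et al.~\cite{HRRU} solve linear programs with private right-hand sides with error about $\sqrt{\beta\cdot\text{width}}$, and Haris et al.~\cite{HCL} accelerate their method. Ene et al.~\cite{ENNV} treat positive linear programs. Chen et al.~\cite{CSS} make the exponential mechanism efficient for problems with sparse or low-rank structure. These results depend on a dimension, a width or a special structure, and they do not identify the cost of privacy for given slopes and a given feasible set.

Geometric answers of that kind have been sought for the release of linear queries~\cite{HT,BBNS}. The closest works to ours are those of Roth~\cite{Roth}, who gives polynomially related upper and lower bounds in terms of the fat-shattering dimension, and of Dwork, Rothblum and Vadhan~\cite{DRV}, who boost accuracy on most queries to accuracy on all of them. Optimization has an additional difficulty. A rough answer to a set of queries locates the true answers from both sides, but a rough minimizer may be very far from every good one. Moreover, points that each satisfy most constraints cannot in general be combined into a point that satisfies them all.

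Our main result (Theorem~\ref{thm:main}) is a polynomial-time mechanism whose expected suboptimality, for all slopes and all feasible polytopes, is
\begin{equation}\label{eq:new}
O\Bigl(\min_{k\ge1}\Bigl\{v_k+\beta\sqrt{k\min\{k,\log(1/\delta)\}}\,\log^5(em)\Bigr\}\Bigr).
\end{equation}
Here $v_k\le RG/\sqrt k$ is the cube width of Definition~\ref{def:geom}, and $\delta=0$ is allowed. The main new idea is a recursion on the accuracy, which removes all dependence on the width. When the set of slopes is symmetric, no private mechanism does better by more than the logarithmic factor (Theorem~\ref{thm:lowcube}). For $\delta=0$ we also give two exponential mechanisms that need no logarithmic loss. They determine the optimal suboptimality up to constants for every symmetric problem (Theorem~\ref{thm:lowent}), and in the worst case for all $d,m,R,G$ (Theorem~\ref{thm:minimax}).

\section{Problem statement}

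\subsection{Differential privacy}

A database is a vector $b\in\R^m$. As in~\cite{HTP}, two databases are \emph{adjacent} if $\norm{b-b'}_\infty\le b_{\max}$.

\begin{defn}
A randomized mechanism $M$ is \emph{$(\epsilon,\delta)$-private} if $\PP(M(b)\in S)\le e^\epsilon\,\PP(M(b')\in S)+\delta$ for all adjacent $b,b'$ and all events $S$. It is \emph{$\epsilon$-private} if this holds with $\delta=0$.
\end{defn}

We assume $0<\epsilon\le1$ and $0\le\delta\le1/e$, although the upper bounds for $\delta=0$ hold for every $\epsilon>0$. Logarithms are natural, $\log(1/0)=\infty$, and $c,C$ denote positive universal constants. Put
\[
\beta=b_{\max}/\epsilon,\qquad \phi(k)=\sqrt{k\min\{k,\log(1/\delta)\}}.
\]
The function $\phi$ is increasing, with $\phi(1)=1$ and $\phi(2k)\le2\phi(k)$.

\subsection{The optimization problem}

Let $\cP\subset\R^d$ be a nonempty bounded polytope, and let $A$ be the matrix with rows $a_1^T,\dots,a_m^T$. Both are public. We wish to minimize
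\[
f(x)=\max_{i=1,\dots,m}\{a_i^Tx+b_i\}
\]
over $\cP$. Let $\xo$ be a minimizer and $\fo=f(\xo)$. Write $R$ for the Euclidean diameter of $\cP$ and $G=\max_i\norm{a_i}_2$. For a mechanism $M$ with values in $\cP$, define
\[
\err(M)=\sup_b\ \E[f(M(b))-\fo].
\]

\begin{problem}
Given $A$ and $\cP$, determine the infimum $\cE(A,\cP)$ of $\err(M)$ over all $(\epsilon,\delta)$-private mechanisms, and find an efficient mechanism that comes close to it.
\end{problem}

The slopes are \emph{symmetric} if every $-a_i$ is also a slope. This is the case in $\ell_1$ and $\ell_\infty$ fitting. Symmetry is used only in the lower bounds.

\subsection{Geometry of piecewise affine problems}

The function $f$ is $1$-Lipschitz for the seminorm $\norm{x}_A=\norm{Ax}_\infty$. We measure the size of $\cP$ in two ways.

\begin{defn}\label{def:geom}
The \emph{cube width} $v_k$ is the largest $v\ge0$ such that, for some set $I$ of $k$ indices, $\{(a_i^Tx)_{i\in I}:x\in\cP\}$ contains an axis-parallel cube of side $v$. For $k>m$ we set $v_k=0$.

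The \emph{local entropy} $H(r)$ is the logarithm of the largest size of a subset of $\cP$ whose distinct points have $\norm{\cdot}_A$-distances in $[r,4r]$. We put $\Gamma=\inf_{r>0}\{r+\beta H(r)\}$.
\end{defn}

Cube widths are the geometric form of the fat-shattering dimension~\cite{MV}, and local entropy goes back to Le~Cam~\cite{LC}.

\begin{lem}\label{lem:basic}
Both $v_k$ and $H(r)$ are nonincreasing. Every point of $\cP$ has suboptimality at most $v_1$. Moreover, $v_k\le RG/\sqrt k$, $v_k=0$ for $k>\min\{d,m\}$, and $H(r)\le\min\{d,m\}\log9$.
\end{lem}
\begin{proof}
A cube projects onto a cube, and a subset of $\cP$ can be shrunk toward a point of $\cP$. This gives monotonicity. The $\norm{\cdot}_A$-diameter of $\cP$ is $v_1$. Given a cube of side $v$ on $I$, averaging over signs yields $\sigma\in\{\pm1\}^I$ with $\norm{\sum\sigma_ia_i}_2\le G\sqrt k$. Two opposite vertices of the cube give $x,x'\in\cP$ with $kv=\sum\sigma_ia_i^T(x-x')\le RG\sqrt k$. The last two claims hold because $A\cP$ has dimension at most $\min\{d,m\}$. For the bound on $H$, compare the volumes of balls of radii $r/2$ and $9r/2$.
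\end{proof}

\begin{example}[Dividing a resource]\label{ex:simplex}
Let $\cP=\{x\ge0:\sum x_i\le1\}$, with slopes $\pm e_1,\dots,\pm e_d$. Then $v_k=1/k$ for $k\le d$, while $RG\ge1$.
\end{example}

\begin{example}[Fitting cumulative meter readings]\label{ex:meter}
Take the same slopes and
\[
\cP=\{x:x_1\le\dots\le x_d\le x_1+1,\ |x_1|\le W\},\qquad W\ge1.
\]
For $k\ge2$, the sides of a cube must be nonoverlapping subintervals of an interval of length $1$. Hence $v_k=1/k$ for $2\le k\le d$, while $RG\ge2W\sqrt d$.
\end{example}

\section{Useful tools in differential privacy}

The \emph{sensitivity} of a real function of $b$ is its largest change between adjacent databases. Adding $\mathrm{Lap}(\Delta/\epsilon)$ noise to a function of sensitivity $\Delta$ is $\epsilon$-private~\cite{DMNS}, and $\PP(|\mathrm{Lap}(s)|>ts)=e^{-t}$. Suppose $g(z)$ has sensitivity $\Delta$ for each $z$. The \emph{exponential mechanism} draws $z$ with density proportional to $e^{-\epsilon g(z)/2\Delta}$ with respect to a public measure, and it is $\epsilon$-private~\cite{MT}. On $N$ equally weighted candidates, it satisfies $\E g\le\min g+2\Delta(1+\log N)/\epsilon$~\cite[Theorem~13]{HTP}. The parameters $\epsilon$ and $\delta$ add under adaptive composition.

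A mechanism is \emph{$\rho$-concentrated} if, for every $\alpha>1$, the R\'enyi divergence of order $\alpha$ between its output laws on adjacent databases is at most $\rho\alpha$.

\begin{thm}[Bun and Steinke~\cite{BS}]\label{thm:bs}
An $\epsilon$-private mechanism is $(\epsilon^2/2)$-concentrated. The parameter $\rho$ adds under adaptive composition and is preserved by post-processing. A $\rho$-concentrated mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-private for every $\delta\in(0,1)$.
\end{thm}

Pure privacy can be recovered when the output has a short description. The idea of reducing the output and mixing it with a uniform distribution appears in Lin et al.~\cite{LWMW}. We need the following version.

\begin{lem}\label{lem:mix}
Let $M$ be $\rho$-concentrated with values in a finite set $Z$, and let $0<\omega\le1/3$. Replacing the output by a uniform element of $Z$ with probability $\omega$ gives a $2\sqrt{\rho\log(|Z|/\omega)}$-private mechanism.
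\end{lem}
\begin{proof}
The laws of $M$ on two adjacent databases have the same support. Let a point of it have probabilities $e^{-s^2}$ and $e^{-t^2}$, where $0\le s<t$. Keeping one term of the R\'enyi sum gives
\[
-\alpha s^2+(\alpha-1)t^2\le\alpha(\alpha-1)\rho.
\]
Taking $\alpha=t/(t-s)$, or $\alpha\downarrow1$ if $s=0$, yields $t-s\le\sqrt\rho$. After mixing, $e^{-s^2}$ becomes $(1-\omega)(e^{-s^2}+e^{-B})$, where $B=\log((1-\omega)|Z|/\omega)\ge1/2$. The logarithm of this expression has derivative of magnitude $2s/(1+e^{s^2-B})$ in $s$. This is at most $2\sqrt B$, because $se^{-s^2}$ decreases for $s\ge\sqrt B$.
\end{proof}

The last tool says that a small sample of constraints controls most of the others. A \emph{constraint} is an inequality $a^Tx\le c$ with $a\in\{\pm a_1,\dots,\pm a_m\}$ and $c\in\R$. A point $x$ \emph{$v$-violates} it if $a^Tx\ge c+v$. The proof combines double sampling~\cite{HW} with the disambiguation argument of Alon et al.~\cite{AHHM}.

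\begin{lem}\label{lem:sample}
Let $v>v_k$, let $1/\gamma$ be a positive integer, and let $p$ be a finitely supported distribution on constraints. Draw $n=1000k/\gamma^2$ constraints independently from $p$. With probability at least $1-e^{-1/\gamma}$, every $x\in\cP$ that satisfies the drawn constraints $v$-violates a set of constraints of $p$-measure less than $\gamma$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:sample}.
\end{proof}

\section{Privacy-preserving mechanisms}

We begin with two exponential mechanisms for pure privacy, and then turn to the main mechanism.

\subsection{The exponential mechanism on a net}

Fix $r>0$, and let $\mathcal N$ be a maximal subset of $\cP$ whose points are at $\norm{\cdot}_A$-distance at least $2r$ from each other. The mechanism $M_N$ outputs $x\in\mathcal N$ with probability proportional to $e^{-f(x)/2\beta}$. Nets that are small locally were used for private density estimation by Bun et al.~\cite{BKSW}. Here the near-optimal points can be spread over all of $\cP$, and we use convexity to count them.

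\begin{thm}\label{thm:net}
The mechanism $M_N$ is $\epsilon$-private, and $\err(M_N)\le4r+4\beta H(r)$. Hence $\cE(A,\cP)\le4\Gamma$.
\end{thm}
\begin{proof}
Privacy holds because $f(x)$ has sensitivity $b_{\max}$. Put $g=f-\fo$. For $x\in\mathcal N$, choose $\pi(x)\in\mathcal N$ within $2r$ of $(x+\xo)/2$. By convexity, $g(\pi(x))\le g(x)/2+2r$. The midpoints belonging to one fiber of $\pi$ have distances in $[r,4r]$, so each fiber has at most $e^{H(r)}$ points. Therefore
\[
\sum_{x\in\mathcal N}e^{-g(x)/4\beta}\le e^{r/\beta}\sum_{x\in\mathcal N}e^{-g(\pi(x))/2\beta}\le e^{r/\beta+H(r)}\sum_{x\in\mathcal N}e^{-g(x)/2\beta}.
\]
This says that $\E e^{g/4\beta}\le e^{r/\beta+H(r)}$, and Jensen's inequality gives the claim.
\end{proof}

\subsection{The exponential mechanism with a Gaussian base measure}

The net can be exponentially large. In terms of $R$, $G$ and $m$ alone, one draw from a log-concave density suffices. Assume $RG>0$, fix $1\le k\le m$ and $x_0\in\cP$, and put
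\[
\ell=\log(em/k),\qquad \sigma^2=\frac{R^2}{2k\ell},\qquad \hat f(z)=f(z)+\min_{x\in\cP}\norm{z-x}_A .
\]
The mechanism $M_G$ draws $z$ with density proportional to $e^{-\hat f(z)/2\beta}$ with respect to $\nu=N(x_0,\sigma^2I)$. It outputs a point of $\cP$ nearest to $z$ in $\norm{\cdot}_A$. The analysis follows the classical link between small Gaussian balls and entropy~\cite{KL}, and the quantity $k\log(em/k)$ is familiar from Carl and Pajor~\cite{CP}.

\begin{thm}\label{thm:gauss}
The mechanism $M_G$ is $\epsilon$-private, and
\[
\err(M_G)\le\frac{2RG}{\sqrt k}+2\beta k\Bigl(2+\log\frac mk\Bigr).
\]
\end{thm}
\begin{proof}
The score $\hat f(z)$ has sensitivity $b_{\max}$, and it bounds the value of $f$ at the output. Let $s=RG/\sqrt k$ and $B=\{h:\norm h_A\le s\}$. \v{S}id\'ak's inequality~\cite{Sidak} states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
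\[
\nu(x_0+B)\ge(1-e^{-s^2/2\sigma^2G^2})^m=(1-k/em)^m\ge e^{-k}.
\]
Averaging the Gaussian density at $\xo+h$ and $\xo-h$ gives
\[
\nu(\xo+B)\ge e^{-R^2/2\sigma^2}\nu(x_0+B)\ge e^{-k\ell-k}.
\]
On $\xo+B$ we have $\hat f\le\fo+2s$. By Jensen's inequality,
\[
\E\hat f\le2\beta\log\E e^{\hat f/2\beta}=-2\beta\log\int e^{-\hat f/2\beta}\,d\nu\le\fo+2s+2\beta k(\ell+1).\qedhere
\]
\end{proof}

\subsection{Recursive private subgradient method}

Put $y_i=\fo-b_i$, which has sensitivity at most $2b_{\max}$. Then $A\xo\le y$, and the suboptimality of $x$ is $\max_i(a_i^Tx-y_i)$. Given an integer $1\le k\le2m$, set
\[
L=100\lceil\log(em)\rceil,\qquad T=L^2/2,\qquad n=144000L^2k,\qquad w=8mL\beta .
\]
The method starts from a nonempty public set $Q_0=\{x\in\cP:Ax\le u\}$, where $u$ is a crude private estimate of $y$.

In each round we draw $n$ private subgradients by the exponential mechanism, as in~\cite{HTP}. We then impose noisy versions of the corresponding constraints $a_i^Tx\le y_i$. Sampling and reweighting constraints in this way follows Clarkson~\cite{Clarkson} and~\cite{DRV}. By Lemma~\ref{lem:sample}, any point that satisfies the sample is good for most of the affine functions. It may be very bad for the rest, which would ruin an average of such points.

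We therefore choose the point by a recursive call whose accuracy is $L$ times coarser. Once the violations are capped in this way, $L^2/2$ rounds suffice. In concentrated privacy, each draw in a coarser call is $L^2$ times cheaper, so the total cost halves at every level. This is Algorithm~\ref{alg:refine}.

\begin{algorithm}[H]
\begin{enumerate}
\item If $r\ge w$, return a point of $Q$, or of $Q_0$ if $Q$ is empty, chosen without reading $b$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Draw $n$ indices independently from
$p_t(i)\propto\exp\bigl(\frac1{Lr}\sum_{s<t}(a_i^Tx_s+b_i)\bigr)$.
\item For each draw $i$, form the constraint $a_i^Tx\le y_i+r/8+\mathrm{Lap}(r/8L)$ with fresh noise. Let $Q_t$ be the set of points of $Q$ that satisfy these $n$ constraints.
\item Set $x_t=\textsc{Refine}(Q_t,Lr)$.
\end{enumerate}
\item Return $\frac1T\sum_{t=1}^Tx_t$.
\end{enumerate}
\caption{$\textsc{Refine}(Q,r)$.}\label{alg:refine}
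\end{algorithm}

\begin{lem}\label{lem:refine}
Fix $u$ and let $r\ge L^4\beta$.
\begin{enumerate}
\item[(a)] $\textsc{Refine}(Q_0,r)$ makes at most $m^2$ recursive calls and returns a point of $Q_0$. It is $\rho$-concentrated with $\sqrt\rho=5000L^3\sqrt k\,b_{\max}/r$.
\item[(b)] If $r>4v_k$ and $y\le u\le y+w\mathbf 1$, then its output has suboptimality at most $r$ with probability at least $1-m^2(n+1)e^{-L}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The output is an average of points of $Q_0$. Let $J\ge0$ be least with $L^Jr\ge w$. There are $T^j$ calls at depth $j\le J$. If $J\ge1$, then $L^J<Lw/r\le m$, so $\sum_{j=1}^JT^j\le L^{2J}\le m^2$.

Consider a call with accuracy $r'=L^jr$. The exponent in step 2(a) has sensitivity at most $Lb_{\max}/2r'$, so one draw is $(Lb_{\max}/r')$-private. Its noisy right-hand side is $(16Lb_{\max}/r')$-private. The database is read nowhere else. Theorem~\ref{thm:bs} bounds the total concentration parameter by
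\[
\sum_{j\ge0}T^{j+1}n\cdot\frac12\Bigl(\frac{17Lb_{\max}}{L^jr}\Bigr)^2
=Tn\Bigl(\frac{17Lb_{\max}}r\Bigr)^2\le\Bigl(\frac{5000L^3\sqrt k\,b_{\max}}r\Bigr)^2 .
\]

(b) A round of a call with accuracy $r'$ is \emph{good} if two things hold. First, its $n$ Laplace variables have magnitude at most $r'/8$. Second, the conclusion of Lemma~\ref{lem:sample} holds for the constraints $a_i^Tx\le y_i+r'/4$ with $i\sim p_t$, where $v=r'/4$ and $\gamma=1/(12L)$. Given the past, a round fails to be good with probability at most $(n+1)e^{-L}$. There are at most $m^2$ rounds in total. Suppose they are all good.

Every noisy right-hand side then lies in $[y_i,y_i+r'/4]$, so every set passed to a call contains $\xo$. We show, by induction from the deepest calls, that $\textsc{Refine}(Q,r')$ returns a point $x\in Q$ with $Ax\le y+r'\mathbf1$. For $r'\ge w$ this follows from $\emptyset\ne Q\subseteq Q_0$ and $u\le y+w\mathbf1$.

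For $r'<w$, the induction hypothesis gives $x_t\in Q_t$ and $a_i^Tx_t-y_i\le Lr'$ for all $i$. Since the round is good, the indices with $a_i^Tx_t-y_i\ge r'/2$ have $p_t$-measure less than $\gamma$. Define
\[
\Phi_t=\sum_{i=1}^m\exp\Bigl(\frac1{Lr'}\sum_{s\le t}(a_i^Tx_s-y_i)\Bigr),\qquad\Phi_0=m .
\]
Because $b_i+y_i$ does not depend on $i$,
\[
\frac{\Phi_t}{\Phi_{t-1}}=\E_{i\sim p_t}\exp\Bigl(\frac{a_i^Tx_t-y_i}{Lr'}\Bigr)\le e^{1/(2L)}+e\gamma\le e^{3/(4L)} .
\]
The average $\bar x$ of the $x_t$ lies in $Q$, and for every $i$,
\[
a_i^T\bar x-y_i\le\frac{Lr'}T\log\Phi_T\le\frac{2r'\log m}L+\frac{3r'}4\le r'.\qedhere
\]
\end{proof}

To obtain pure privacy from Lemma~\ref{lem:mix}, we need a short description of the output. We use compression by median boosting, as in Hanneke et al.~\cite{HKS}. Values far below $u$ are clipped, which makes the length independent of the size of $\cP$.

\begin{lem}\label{lem:code}
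Fix $u$ and let $r\ge L^4\beta$. There are a set $Z$ with $\log|Z|\le330L^2k$, a randomized encoder $Q_0\to Z$, and a decoder $Z\to Q_0$, none of which depends on $b$, with the following property. If $r>v_k$, then for each $\hat x\in Q_0$, with probability at least $1-e^{-L}$, encoding and decoding $\hat x$ gives a point $x$ with
\[
a_i^Tx\le\max\{a_i^T\hat x,\ u_i-w\}+4r\qquad\text{for all }i.
\]
The encoder and the decoder solve $O(L^2)$ linear programs.
\end{lem}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

\begin{algorithm}[H]
\begin{enumerate}
\item Let $\tilde b=b+\xi$, with independent $\xi_i\sim\mathrm{Lap}(2m\beta)$, and let $\tilde f_{\mathrm{opt}}$ be the optimal value for $\tilde b$. Set $u_i=\tilde f_{\mathrm{opt}}-\tilde b_i+w/2$ and $Q_0=\{x\in\cP:Ax\le u\}$.
\item Compute $\hat x=\textsc{Refine}(Q_0,r)$.
\item If $\log(1/\delta)<k$, output $\hat x$. Otherwise encode $\hat x$, replace the code by a uniform element of $Z$ with probability $e^{-L}$, and output the decoded point.
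\end{enumerate}
\caption{Recursive private subgradient method with parameters $k$ and $r$.}\label{alg:main}
\end{algorithm}

\begin{lem}\label{lem:run}
Let $r\ge4\cdot10^5L^4\beta\phi(k)$. Then Algorithm~\ref{alg:main} is $(\epsilon,\delta/L)$-private. If also $r>4v_k$, its expected suboptimality is at most $6r$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:run}.
\end{proof}

Privacy in Lemma~\ref{lem:run} does not depend on the cube widths, so we never have to compute them. Put $r_k=4\cdot10^5L^5\beta\phi(k)$. The mechanism $M_R$ runs Algorithm~\ref{alg:main} for each $k=1,2,4,\dots$ up to $2m$, with $r=r_k$ and with $\epsilon/L$ in place of $\epsilon$. It then selects one of the outputs by the $(\epsilon/2)$-private exponential mechanism with score $f$.

\begin{thm}\label{thm:main}
For every $A$ and $\cP$, the mechanism $M_R$ is $(\epsilon,\delta)$-private, outputs a point of $\cP$, and satisfies
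\[
\err(M_R)\le C\min_{k\ge1}\bigl\{v_k+\beta\phi(k)\log^5(em)\bigr\}.
\]
It solves $O(m^2\log(em))$ linear programs, each with at most $2m$ constraints besides those of $\cP$. Its other work consists of polynomially many real-number operations and random draws.
\end{thm}
\begin{proof}
There are at most $L/2$ runs, each $(\epsilon/L,\delta/L)$-private, so privacy follows by composition. The operation count follows from Lemmas~\ref{lem:refine} and~\ref{lem:code}, since only the tightest constraint with a given normal need be kept.

Let $j$ be the least power of two with $r_j>4v_j$. Then $j\le2m$, because $v_k=0$ for $k>m$. Run $j$ has expected suboptimality at most $6r_j$, and the selection adds at most $4\beta(1+\log L)\le r_j$. Now fix any $k\ge1$. If $k\ge j/2$, then $r_j\le r_{2k}\le2r_k$. Otherwise $j>2$, and minimality of $j$ gives $r_j\le2r_{j/2}\le8v_{j/2}\le8v_k$. Thus $\err(M_R)\le56v_k+14r_k$.
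\end{proof}

Theorem~\ref{thm:main} has the same form of trade-off as~\eqref{eq:htp}: the first term falls with $k$ and the second grows. The first term now reflects the actual shape of the problem, and the mechanism finds the best $k$ by itself.

\section{Lower bounds}

\subsection{Optimality of the mechanisms}

The first bound uses a correlation test in the spirit of fingerprinting codes~\cite{BUV}. The use of group privacy to gain the factor $\sqrt{\log(1/\delta)}$ is due to Steinke and Ullman~\cite{SU}.

\begin{thm}\label{thm:lowcube}
Suppose the slopes are symmetric and $0\le\delta\le\min\{\epsilon^2,e^{-8}\}$. Put $V=\max_k\min\{v_k,\beta\phi(k)\}$. Then
\[
cV\le\cE(A,\cP)\le\err(M_R)\le CV\log^5(em).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:lowcube}.
\end{proof}

For pure privacy, the packing argument of Hardt and Talwar~\cite{HT} matches Theorem~\ref{thm:net}.

\begin{thm}\label{thm:lowent}
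If the slopes are symmetric and $\delta=0$, then $\Gamma/103\le\cE(A,\cP)\le4\Gamma$.
\end{thm}
\begin{proof}
Assume $\Gamma>0$ and put $r=\Gamma/8$. The definition of $\Gamma$ gives $H(r)\ge H(\Gamma/2)\ge\Gamma/2\beta=4r/\beta$. So there is $X\subseteq\cP$ with distances in $[r,4r]$ and $|X|\ge\max\{2,e^{4r/\beta}\}$. For $z\in X$, the database $b=-Az$ has $f(x)=\norm{x-z}_A$ and $\fo=0$.

Let $M$ be $\epsilon$-private and put $q=2\err(M)/r$. We may assume $q<1$. On the database $-Az$, the output lies in the open ball of radius $r/2$ around $z$ with probability at least $1-q$. These balls are disjoint. Any two of the databases are joined by at most $\lceil4r/b_{\max}\rceil$ adjacent steps, so their output probabilities differ by a factor of at most $e^{4r/\beta+1}\le e|X|$. Fixing one database and summing over the other balls gives
\[
q\ge\frac{(|X|-1)(1-q)}{e|X|}\ge\frac{1-q}{2e}.
\]
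Hence $\err(M)\ge r/(4e+2)\ge\Gamma/103$.
\end{proof}

This also settles the worst case in the parameters of~\cite{HTP}, with no assumption on the slopes.

\begin{thm}\label{thm:minimax}
Let $\delta=0$, $d\ge1$, $m\ge2$ and $R,G>0$. The supremum of $\cE(A,\cP)$ over all problems with these parameters lies between $c\Psi$ and $9\Psi$, where
\[
\Psi=\min\Bigl\{RG,\ \ \beta\min\{d,m\},\ \ \min_{1\le k\le m}\Bigl(\frac{RG}{\sqrt k}+\beta k\log\frac{em}k\Bigr)\Bigr\}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

\subsection{Comparison and discussion}

Theorem~\ref{thm:minimax} shows that, in high dimension, only the logarithm in~\eqref{eq:htp} can be improved as long as a problem is described by $R$, $G$ and $m$. Larger gains require a finer description, which the cube widths provide.

In Example~\ref{ex:simplex}, with $\beta$ small and $d$ large, the bound~\eqref{eq:htp} is of order $\beta^{1/3}$ and Theorem~\ref{thm:main} gives $\beta^{1/2}$, ignoring logarithms. Under approximate privacy, the bound of~\cite{HRRU} is of order $\beta^{1/2}$ and ours is $\beta^{2/3}$. In Example~\ref{ex:meter}, take $\delta=0$ and $\beta=1/d$. Then \eqref{eq:htp}, $\beta d$ and $\beta m$ are all at least $1$. Theorem~\ref{thm:main} gives $O(d^{-1/2}\log^{5/2}d)$ for large $d$ and every $W$, and Theorem~\ref{thm:lowcube} gives a lower bound of order $d^{-1/2}$.

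The lower bounds also allow a general comparison for arbitrary slopes. Adding the negatives of the slopes doubles $m$ and leaves $d$, $R$, $G$, $v_k$ and $H$ unchanged. Consequently, any guarantee that remains valid for the symmetrized problem is matched by $M_R$ up to $O(\log^5(em))$, for $\delta$ as in Theorem~\ref{thm:lowcube}. For $\delta=0$ it is matched by $M_N$ up to a constant. Some assumption on the slopes is needed in the lower bounds themselves: when $m=1$, the minimizer does not depend on $b$, and $\cE(A,\cP)=0$.

\section{Conclusions}

We have bounded the cost of privacy in piecewise affine minimization by cube widths and by local entropy. For symmetric slopes, the cube widths determine this cost up to a polylogarithmic factor, and a polynomial-time mechanism attains the bound. Under pure privacy, local entropy determines it up to a constant, though the corresponding mechanism may take exponential time. The constants in the recursive method are large, and we make no claim about its practical performance. It remains open whether an efficient mechanism can come within a constant factor, and which quantity governs an individual problem whose slopes are not symmetric.

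\begin{thebibliography}{99}\small
\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.
\bibitem{BST} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.
\bibitem{BBNS} J.~B{\l}asiok, M.~Bun, A.~Nikolov, and T.~Steinke. Towards instance-optimal private query release. In \emph{SODA}, 2019.
\bibitem{BKSW} M.~Bun, G.~Kamath, T.~Steinke, and Z.~S. Wu. Private hypothesis selection. In \emph{NeurIPS}, 2019.
\bibitem{BS} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{BUV} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{CP} B.~Carl and A.~Pajor. Gelfand numbers of operators with values in a Hilbert space. \emph{Invent. Math.}, 94, 1988.
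\bibitem{CSS} H.~Chen, D.~N. Sridharan, and D.~Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.
\bibitem{Clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42, 1995.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{DRV} C.~Dwork, G.~N. Rothblum, and S.~Vadhan. Boosting and differential privacy. In \emph{FOCS}, 2010.
\bibitem{ENNV} A.~Ene, H.~L. Nguyen, T.~D. Nguyen, and A.~Vladu. Solving positive linear programs with differential privacy. arXiv:2604.26838, 2026.
\bibitem{GKM} B.~Ghazi, R.~Kumar, and P.~Manurangsi. On avoiding the union bound when answering multiple differentially private queries. In \emph{COLT}, 2021.
\bibitem{HTP} S.~Han, U.~Topcu, and G.~J. Pappas. Differentially private convex optimization with piecewise affine objectives. arXiv:1403.6135, 2014.
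\bibitem{HKS} S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi. Sample compression for real-valued learners. In \emph{ALT}, 2019.
\bibitem{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
\bibitem{HCL} T.~Haris, S.~Choi, and M.~Laksanawisit. Fast-MWEM: Private data release in sublinear time. arXiv:2602.03732, 2026.
\bibitem{HW} D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2, 1987.
\bibitem{HRRU} J.~Hsu, A.~Roth, T.~Roughgarden, and J.~Ullman. Privately solving linear programs. In \emph{ICALP}, 2014.
\bibitem{KL} J.~Kuelbs and W.~V. Li. Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.}, 116, 1993.
\bibitem{LC} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 1973.
\bibitem{LWMW} Y.~Lin, E.~Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.
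\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{MV} S.~Mendelson and R.~Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.}, 152, 2003.
\bibitem{Roth} A.~Roth. Differential privacy and the fat-shattering dimension of linear queries. In \emph{APPROX-RANDOM}, 2010.
\bibitem{Sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\bibitem{SU} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality}, 7(2), 2016.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
\begin{proof}
Fix a list of $N=2n$ constraints. Each $x\in\cP$ defines a word in $\{0,1,*\}^N$, with $0$ for a satisfied constraint, $1$ for a $v$-violated one, and $*$ otherwise. A family $\cC$ of words \emph{shatters} a set of positions if every $0/1$ pattern on that set occurs in $\cC$. Let $s(\cC)$ be the number of shattered sets, so that $s(\cC)\ge1$ exactly when $\cC$ is nonempty.

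The family of all words arising from $\cP$ shatters no $k$ positions. Suppose it did, and let the constraints there be $g_l^Tx\le c_l$. Given $\theta\in\R^k$, take a point whose pattern is $1$ exactly where $\theta_l>0$. At that point, $\sum\theta_lg_l^Tx$ is at least the maximum of $\theta^Tz$ over the cube $\prod[c_l,c_l+v]$. By separation, the image of $\cP$ under $x\mapsto(g_l^Tx)_l$ contains this cube. The $g_l$ are then linearly independent, so they come from $k$ distinct rows of $A$. This contradicts $v>v_k$. Hence the family has $s\le(eN/k)^k=2^h$, where $h=k\log_2(eN/k)\in[k,N]$.

For a position $l$, let $\cC_0$ and $\cC_1$ be the subfamilies of $\cC$ with symbol $0$ and $1$ there. A set shattered by either one avoids $l$ and is shattered by $\cC$. If both shatter it, then $\cC$ also shatters its union with $\{l\}$. Thus $s(\cC)\ge s(\cC_0)+s(\cC_1)$.

We complete each word to a $0/1$ word as follows. Start with the full family and scan the positions in order. At each position, predict the symbol whose subfamily has the larger $s$, choosing $0$ in a tie. If the word has the opposite $0/1$ symbol, record the position, write that symbol, and pass to its subfamily. Otherwise write the prediction and keep the family. The family always contains the word, and each record at least halves $s$. So at most $h$ positions are recorded. The completion agrees with the word outside its stars, and it is determined by the recorded set. The number of completions is therefore at most
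\[
(eN/h)^h\le(eN/k)^h=2^{k\log_2^2(2000e/\gamma^2)}\le2^{250k/\gamma}=2^{\gamma n/4}.
\]

Now draw two independent samples of size $n$. If the conclusion of the lemma fails for the first, fix an offending $x$. By the Chernoff bound, $x$ then $v$-violates at least $\gamma n/2$ members of the second sample with probability at least $1-e^{-\gamma n/8}\ge1/2$.

We may generate the two samples by drawing $n$ pairs and then splitting each pair by a fair coin. Condition on the pairs and form the completions for this list. In the event just described, some completion has at least $\gamma n/2$ ones, and all of them fall in the second sample. For a fixed completion, this has probability at most $2^{-\gamma n/2}$. The failure probability is thus at most $2\cdot2^{-\gamma n/4}\le e^{-1/\gamma}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}
\begin{proof}
Let $K=\lceil w/r\rceil\le m$. Consider the public list of constraints $a_i^Tx\le u_i-jr$ and $a_i^Tx\ge u_i-jr$, for $1\le i\le m$ and $0\le j\le K$. It has at most $4m^2\le e^{L/50}$ members. A \emph{block} is a sequence of $16000k$ members, and $Z$ is the set of sequences of $L+1$ blocks. Then $\log|Z|\le320kL(L+1)\le330L^2k$. Fix a deterministic linear programming rule that assigns to each block a point of $\cP$ satisfying it, or some point of $\cP$ if there is none.

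\emph{Encoding.} Put $j_i=\min\{K,\lfloor(u_i-a_i^T\hat x)/r\rfloor\}$. The point $\hat x$ satisfies the following at most $2m$ constraints from the list:
\begin{equation}\label{eq:fam}
a_i^Tx\le u_i-j_ir\quad(\text{all }i),\qquad a_i^Tx\ge u_i-(j_i+1)r\quad(\text{if }j_i<K).
\end{equation}
Give each of them weight $1$. For $t=1,\dots,L+1$, draw a block of independent members in proportion to the weights, and let $x_t$ be its point. Repeat the draw, with at most $L$ attempts, until $x_t$ $r$-violates less than a quarter of the total weight. Keep the last block, and double the weight of each constraint that $x_t$ $r$-violates. The code is the sequence of kept blocks.

\emph{Decoding.} Recompute the points $x_t$, and let $h_i$ be the median of the $L+1$ numbers $a_i^Tx_t$. Return a point of
\[
Q'=\{x\in Q_0:a_i^Tx\le\max\{h_i+2r,\ u_i-w\}\text{ for all }i\},
\]
or any point of $Q_0$ if $Q'$ is empty.

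\emph{Accuracy.} By Lemma~\ref{lem:sample} with $\gamma=1/4$ and $v=r$, each attempt fails with probability at most $e^{-4}$. So all rounds succeed except with probability $(L+1)e^{-4L}\le e^{-L}$. In that case the final total weight is at most $2m(5/4)^{L+1}<2^{(L+1)/2}$. Each constraint in~\eqref{eq:fam} is therefore $r$-violated by fewer than half of the $x_t$.

If $j_i<K$, this gives $h_i>u_i-(j_i+2)r\ge a_i^T\hat x-2r$. If $j_i=K$, then $a_i^T\hat x\le u_i-w$. Hence $\hat x\in Q'$, and $Q'$ is nonempty. For every $i$ we also have
\[
h_i<u_i-j_ir+r\le\max\{a_i^T\hat x,\ u_i-w\}+2r .
\]
So every point of $Q'$ satisfies the claimed inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:run}}\label{app:run}
\begin{proof}
\emph{Privacy.} Step 1 is $(\epsilon/2)$-private. The set $Q_0$ is nonempty, since it contains a minimizer for $\tilde b$. Fix $u$, and let $\rho$ be as in Lemma~\ref{lem:refine}.

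If $\log(1/\delta)<k$, then $\sqrt{\rho\log(1/\delta)}\le\epsilon/(80L)$. Since $\log(L/\delta)\le L\log(1/\delta)$, Theorem~\ref{thm:bs} shows that $\hat x$ is $(\epsilon/2,\delta/L)$-private.

Otherwise $\phi(k)=k$. The code is $\rho$-concentrated by post-processing, and $\log(|Z|e^L)\le400L^2k$. By Lemma~\ref{lem:mix}, the mixed code is purely private with parameter at most
\[
40L\sqrt{k\rho}=2\cdot10^5L^4kb_{\max}/r\le\epsilon/2 .
\]
In both cases, composition with step 1 gives the claim.

\emph{Accuracy.} We have $|u_i-y_i-w/2|\le2\norm\xi_\infty$. Except with probability $me^{-L}$, we have $\norm\xi_\infty\le w/4$, and so $y\le u\le y+w\mathbf1$. Suppose also that the events of Lemmas~\ref{lem:refine}(b) and~\ref{lem:code} occur and that the code is not replaced. Then the output satisfies $Ax\le y+5r\mathbf1$. Using $k\le2m$, $m\le e^{L/100}$ and $L\ge100$, the total failure probability is at most
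\[
\bigl(m+m^2(n+1)+2\bigr)e^{-L}\le3\cdot10^5L^2m^3e^{-L}\le e^{-L/2}.
\]
The output always lies in $Q_0$, so its suboptimality is at most $w/2+2\norm\xi_\infty$. This variable has root mean square at most $10m^2L\beta$. By the Cauchy--Schwarz inequality, failures contribute at most $10m^2Le^{-L/4}\beta\le\beta\le r$ to the expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowcube}}\label{app:lowcube}
\begin{proof}
For the upper bound, let $k$ be least with $v_k\le\beta\phi(k)$. If $k=1$, then $\err(M_R)\le v_1\le V$. Otherwise $v_k\le V$ and $\beta\phi(k)\le2\beta\phi(k-1)\le2V$, and Theorem~\ref{thm:main} applies.

For the lower bound, fix $k$ with $v_k>0$, a cube of side $v_k$ on an index set $I$, and an $(\epsilon,\delta)$-private mechanism $M$. For $z$ in the cube, define a database as follows. For $i\in I$, give $a_i$ the offset $-z_i$, and give one slope equal to $-a_i$ the offset $z_i$. These $2k$ slopes are distinct, since the $a_i$ with $i\in I$ are linearly independent. Give all other slopes a fixed offset so negative that their affine functions are negative on $\cP$. Then $f(x)=\max_{i\in I}|a_i^Tx-z_i|$ on $\cP$, and $\fo=0$. So $\hat z=(a_i^TM(b))_{i\in I}$ satisfies $\E_z\norm{\hat z-z}_\infty\le\err(M)$.

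If $\norm{z-z'}_\infty\le t\beta$ with $t\ge1$, the two databases are joined by at most $2t/\epsilon$ adjacent steps. Hence, for every event $S$,
\begin{equation}\label{eq:group}
\PP_{z'}(S)\le e^{2t}\bigl(\PP_z(S)+\delta/\epsilon\bigr)\le e^{2t}\bigl(\PP_z(S)+\sqrt\delta\bigr).
\end{equation}

\emph{The case $k<98$.} Take $z,z'$ at distance $s=\min\{v_k,\beta\}$, and put $q=2\err(M)/s$. Apply \eqref{eq:group} with $t=1$ to the event $\norm{\hat z-z'}_\infty<s/2$. By Markov's inequality, $1-q\le e^2(q+e^{-4})$, so $q\ge1/10$. Thus $\err(M)\ge s/20\ge c\min\{v_k,\beta\phi(k)\}$.

\emph{The case $k\ge98$.} Put
\[
h=\lfloor k/2\rfloor,\qquad t=\min\Bigl\{\frac h{49},\frac{\log(1/\delta)}8\Bigr\}\ge1,\qquad s=\min\Bigl\{\frac{v_k}2,\frac{\beta\sqrt{ht}}{11}\Bigr\}.
\]
Choose $\psi\in(0,\pi/2]$ with $\sin\psi=7\sqrt{t/h}$. Then $\psi\le11\sqrt{t/h}$, so $s\psi\le t\beta$.

Measure coordinates from the center of the cube, and group $2h$ of them into pairs. For angles $\theta=(\theta_1,\dots,\theta_h)$, let $z(\theta)$ have $l$th pair $s(\cos\theta_l,\sin\theta_l)$, with any remaining coordinate equal to $0$. Let $\hat\theta_l$ be the polar angle of the $l$th pair of $\hat z$, taken to be $0$ at the origin. Draw $\theta$ uniformly, draw independent uniform signs $\sigma_l$, and put $\theta'=\theta+\psi\sigma$ modulo $2\pi$. Consider the statistic
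\[
Y=\sum_{l=1}^h\sigma_l\sin(\hat\theta_l-\theta_l).
\]

When the input is $z(\theta)$, the signs are independent of $(\theta,\hat\theta)$. Hoeffding's inequality then gives $\PP(Y\ge\sqrt{8ht})\le e^{-4t}$. We have $\norm{z(\theta)-z(\theta')}_\infty\le t\beta$ and $\sqrt\delta\le e^{-4t}$. Applying \eqref{eq:group} for each $(\theta,\sigma)$ and averaging, we find that on the input $z(\theta')$,
\begin{equation}\label{eq:small}
\PP(Y\ge\sqrt{8ht})\le2e^{-2t}<0.28 .
\end{equation}

On that input, the signs are independent of $(\theta',\hat\theta)$, because $\theta'$ is uniform given $\sigma$. Writing $\eta_l=\hat\theta_l-\theta_l'$, we have
\[
Y=\cos\psi\sum_l\sigma_l\sin\eta_l+\sin\psi\sum_l\cos\eta_l .
\]
By Hoeffding's inequality, the first term is at least $-2\sqrt h$ except with probability $e^{-2}$. Suppose $\err(M)\le s/8$. With probability at least $3/4$, we then have $\norm{\hat z-z(\theta')}_\infty\le s/2$. Each pair is then within Euclidean distance $s/\sqrt2$ of its true value, which forces $\cos\eta_l\ge1/\sqrt2$. So with probability more than $0.6$,
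\[
Y\ge(7/\sqrt2-2)\sqrt{ht}>\sqrt{8ht}.
\]
This contradicts~\eqref{eq:small}. Hence $\err(M)>s/8\ge c\min\{v_k,\beta\phi(k)\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:basic}, Theorem~\ref{thm:net} with $r\to0$, and Theorem~\ref{thm:gauss}.

For the lower bound, let $j,q\ge1$ be integers with $jq\le d$ and $j2^q\le m$. Take $\cP=[0,R/\sqrt{jq}]^{jq}\times\{0\}^{d-jq}$, and split the first $jq$ coordinates into $j$ groups of size $q$. As slopes take all vectors that are supported on one group and have entries $\pm G/\sqrt q$ there, with repetitions to reach $m$. These slopes are symmetric, and $\norm x_A$ is $G/\sqrt q$ times the largest $\ell_1$-norm of a group. The $\norm{\cdot}_A$-diameter of $\cP$ is $D=RG/\sqrt j$.

By Hoeffding's inequality, at most a fraction $e^{-jq/8}$ of the vertices of $\cP$ differ from a given vertex in fewer than $jq/4$ coordinates. A greedy choice therefore yields at least $e^{jq/8}$ vertices, any two of which differ in at least $q/4$ coordinates of some group. Thus $H(D/4)\ge jq/8$, and by monotonicity of $H$,
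\begin{equation}\label{eq:blocks}
\Gamma\ge\min\Bigl\{\frac{RG}{4\sqrt j},\ \frac{\beta jq}8\Bigr\}.
\end{equation}

Let $j$ be the largest integer in $[1,\min\{d,\lfloor m/2\rfloor\}]$ with $RG/\sqrt j\ge\Psi/2$, and let $q=\min\{\lfloor d/j\rfloor,\lfloor\log_2(m/j)\rfloor\}$. Since $\lfloor\log_2x\rfloor\ge\frac13\log(ex)$ for $x\ge2$, we have
\[
jq\ge\tfrac13\min\{d,\ j\log(em/j)\}.
\]
If $j=\min\{d,\lfloor m/2\rfloor\}$, then $\beta jq\ge\beta\min\{d,m\}/3\ge\Psi/3$. Otherwise $RG/\sqrt{j+1}<\Psi/2$, and the definition of $\Psi$ gives
\[
\frac\Psi2\le\beta(j+1)\log\frac{em}{j+1}\le2\beta j\log\frac{em}j .
\]
Together with $\beta d\ge\Psi$, this yields $\beta jq\ge\Psi/12$. In both cases \eqref{eq:blocks} gives $\Gamma\ge\Psi/96$, and Theorem~\ref{thm:lowent} completes the proof.
\end{proof}

\end{document}
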